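# Short Proofs of the Exactness Guarantees for Pipelined DNN Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Archer, Fahrbach, Liu, and Prabhu study how to split a deep neural network (DNN) into $k$ pipeline stages so that the slowest stage is as fast as possible. They prove that two methods reach the optimum: a compact mixed-integer program (MIP), and a dynamic program that slices the topological order produced by suitable node priorities. We give short, self-contained proofs of both theorems. We encode a partition as a monotone labeling and treat input and output costs as one cut function. A single substitution then solves the constraints of the MIP. For slicing, we replace each tensor by a directed cycle that leaves any interval at most once. This removes a four-case analysis and a two-dimensional Fenwick tree. It also lowers the running time on graphs with $n$ nodes and $m$ edges from $O(n^2k+m\log^2 n)$ to $O(n^2k)$.

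## 1 Introduction

A DNN that is too large for one accelerator is often served by several, arranged in a pipeline. Each accelerator reads some tensors, runs its share of the model, and sends tensors to later stages. The slowest stage sets the throughput, so a compiler has to balance computation and communication together.

Archer et al. (2024) formalize this task as the *max-throughput partitioning problem* (MTPP) and show that it is NP-hard. Their approach rests on two theorems. Their Theorem 3.2 gives an exact MIP, from which they derive lower bounds. Their Theorem 4.3 says that nothing is lost by searching over node priorities and slicing the resulting topological order. Either can be read as the main theorem, so we prove both.

### 1.1 The shared tensor problem

Much of the length of the original analysis comes from one rule: a stage pays for a tensor once, however many edges carry it across the stage boundary.

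Say you have five operations, numbered in execution order, and operation 1 feeds operations 3 and 5. The stage $\{3,4,5\}$ has two incoming edges but receives one tensor, so counting edges gives the wrong cost. Now replace those edges by the cycle $1\to3\to5\to1$, and count the arcs that leave a stage. One arc leaves $\{3,4,5\}$, which reads the tensor. One leaves $\{1,2,3\}$, which writes it. None leaves $\{2\}$ or $\{1,\dots,5\}$, which do neither. We show that this count is correct for every interval.

### 1.2 Our contributions and techniques

1. We prove that the MIP is exact by solving its constraints (Section 3). The original proof converts partitions to MIP solutions and back, with a separate verification in each direction. Here one substitution describes the whole feasible set, and the optimal value can be read off.

2. We prove the slicing theorem together with the lemmas that support it (Section 4). The original development builds a cubic-time cost table from four families of intervals, speeds it up with a two-dimensional Fenwick tree, and converts the tree back to an array. We use one counting identity and ordinary prefix sums, and obtain a slightly better running time.

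The original arguments are elementary, and our savings are in cases and machinery. In the slicing theorem, the idea of giving earlier blocks higher priority is due to Archer et al. We keep that step and supply a justification they omit. What we simplify is the slicing routine beneath it. We know of no other proofs of the two theorems, and Section 5 credits the closest arguments. We use no result of Archer et al. as a black box.

## 2 Preliminaries

### 2.1 Computation graphs

A computation graph is a directed acyclic graph $G=(V,E)$ with $n\ge1$ nodes and $m$ edges. Node $u$ produces one tensor, which is read by its out-neighbors $N^+(u)$. Each node has three nonnegative weights:

- $\texttt{work}(u)$, its running time;
- $\texttt{size}_{\texttt{param}}(u)$, the size of its parameters;
- $\texttt{size}_{\texttt{out}}(u)$, the size of its tensor.

Weights extend to sets by summation. Given the bandwidth $B>0$, let $w_u=\texttt{size}_{\texttt{out}}(u)/B$. We write $[k]=\{1,\dots,k\}$.

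### 2.2 Problem statement

**Block costs.** For disjoint $S,T\subseteq V$, let $\texttt{io}(S,T)$ be the sum of $w_u$ over all $u\in S$ that have an out-neighbor in $T$. A block $S$ costs

$$
f(S)=\texttt{io}(V\setminus S,S)+\texttt{work}(S)+\texttt{overflow}(S)+\texttt{io}(S,V\setminus S).
$$

Here $\texttt{overflow}(S)=\max\{0,\ \texttt{size}_{\texttt{param}}(S)+\texttt{peak}(S)-M\}/B$, where $M$ is the amount of fast memory and $\texttt{peak}(S)$ is the activation memory that $S$ needs.

**Definition 2.1** (Archer et al., 2024). A partition of $V$ into $k$ possibly empty blocks is *valid* if its quotient graph, obtained by contracting the blocks and deleting loops, is acyclic. MTPP asks for a valid partition whose largest block cost is as small as possible. This value is $\mathrm{OPT}$.

Our proofs use the following two restatements of these definitions.

**Monotone labelings.** A labeling $s:V\to[k]$ has blocks $s^{-1}(b)$ and cost $\mathrm{cost}(s)=\max_{b\in[k]} f(s^{-1}(b))$. Call it *monotone* if $s(u)\le s(v)$ for all $(u,v)\in E$. This says exactly that the labels order the quotient graph topologically. A directed graph is acyclic if and only if it has a topological order, so

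$$
\mathrm{OPT}=\min\{\mathrm{cost}(s): s \text{ is monotone}\}. \tag{1}
$$

**One cut function.** The *net* of $u$ is $H_u=\{u\}\cup N^+(u)$. Let $\chi_u(S)=1$ if $H_u$ has nodes both inside and outside $S$, and let $\chi_u(S)=0$ otherwise. Equivalently, $\chi_u(S)=1$ when some edge $(u,v)$ has exactly one endpoint in $S$. Such nodes $u$ are precisely those charged by the first $\texttt{io}$ term (if $u\notin S$) or the second (if $u\in S$). Hence

$$
f(S)=\texttt{work}(S)+\sum_{u\in V}w_u\,\chi_u(S)+\texttt{overflow}(S). \tag{2}
$$

## 3 Mixed-integer programming lower bounds

Archer et al. formulate their MIP without the overflow term, so in this section only we drop it from $f$ and $\mathrm{OPT}$. The proofs are in Appendix A.

### 3.1 The exact MIP

The following is their program. The index $b$ ranges over $[k]$. Constraints (3c)–(3e) are imposed for every edge $(u,v)$, and (3f)–(3g) for every node $v$.

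$$
\begin{aligned}
\text{minimize}\quad &\texttt{bottleneck}\\
\text{subject to}\quad
&\texttt{bottleneck}\ge\texttt{block}_b &&\text{(3a)}\\
&\texttt{block}_b=\textstyle\sum_{v}\texttt{work}(v)\,x_{vb}+\sum_{u}w_u\,c_{ub} &&\text{(3b)}\\
&y_{ub}\ge y_{vb} &&\text{(3c)}\\
&c_{ub}\ge y_{u(b-1)}+x_{vb}-1 &&\text{(3d)}\\
&c_{ub}\ge x_{ub}-y_{vb} &&\text{(3e)}\\
&0=y_{v0}\le y_{v1}\le\dots\le y_{vk}=1,\qquad x_{vb}=y_{vb}-y_{v(b-1)} &&\text{(3f)}\\
&x_{vb},\,y_{vb},\,c_{vb}\in\{0,1\}. &&\text{(3g)}
\end{aligned}
$$

The idea of our proof is that $x$ and $y$ encode a monotone labeling, and the cut constraints say only that $c\ge\chi$.

**Theorem 3.1** (Archer et al., Theorem 3.2). *Program (3) has optimal value $\mathrm{OPT}$. In every optimal solution, the sets $\{v:x_{vb}=1\}$ form an optimal valid partition. The program has $O(nk)$ variables and $O((n+m)k)$ constraints and non-zeros.*

Archer et al. write the last bound as $O(mk)$. That form implicitly assumes $n=O(m)$, because (3f) is present even when $G$ has no edges. The assumption holds, for example, if no node is isolated.

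### 3.2 The three-superblock relaxation

Let $L=\max\{\max_v\texttt{work}(v),\ \texttt{work}(V)/k\}$. The *three-superblock MIP* is program (3) with three blocks, with (3a) removed, with objective $\texttt{block}_2$, and with the added constraint $\sum_v\texttt{work}(v)\,x_{v2}\ge L$. It gives a lower bound because merging consecutive labels preserves monotonicity.

**Corollary 3.2** (Archer et al., Corollary 3.4). *For every $k\ge1$, the three-superblock MIP has value at most $\mathrm{OPT}$. It has $O(n)$ variables and $O(n+m)$ constraints and non-zeros.*

## 4 Algorithm

We now restore the overflow term. As in the query routine of Archer et al., running times count an arithmetic operation or an evaluation of $\texttt{peak}$ as one step. The proofs are in Appendix B.

### 4.1 Slicing a topological order

Fix a topological order $\pi$ and name the nodes $1,\dots,n$ in that order. Write $(\ell,r]=\{\ell+1,\dots,r\}$, which is empty if $\ell=r$. The algorithm $\texttt{SliceGraph}(G,k,\pi)$ of Archer et al. returns $D(n,k)$, where

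$$
D(r,1)=f\big((0,r]\big),\qquad
D(r,j)=\min_{1\le \ell\le r}\max\Big\{D(\ell,j-1),\ f\big((\ell,r]\big)\Big\}\quad(j\ge2). \tag{4}
$$

To evaluate $f$ on intervals, we turn each net into a directed cycle. For $p\in H_u$, let $\mathrm{next}_u(p)$ be the next larger element of $H_u$, wrapping around from the largest to the smallest. Algorithm 1 records all of these cycles in one matrix.

> **Algorithm 1.** Preprocessing for interval costs.
>
> 1. Let $A$ be the $n\times n$ diagonal matrix with $A[v,v]=\texttt{work}(v)$.
> 2. For each $u\in V$ and $p\in H_u$, add $w_u$ to $A[p,p]$ and subtract $w_u$ from $A[p,\mathrm{next}_u(p)]$.
> 3. Store the prefix sums $C(a,b)=\sum_{i\le a,\,j\le b}A[i,j]$ for $0\le a,b\le n$, and the prefix sums of $\texttt{size}_{\texttt{param}}$.

**Lemma 4.1.** *Algorithm 1 takes $O(n^2)$ time. Afterwards, $f(I)$ can be computed in $O(1)$ time for any interval $I$.*

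**Lemma 4.2.** *In $O(n^2k)$ time, $\texttt{SliceGraph}(G,k,\pi)$ minimizes $\mathrm{cost}(s)$ over all labelings $s:V\to[k]$ that are nondecreasing along $\pi$.*

The corresponding lemmas of Archer et al. each have an additional $O(m\log^2n)$ term.

### 4.2 Choosing the topological order

Kahn's algorithm (Kahn, 1962) lists the nodes one at a time. A node is *ready* if it is unlisted and all of its in-neighbors are listed. Given node priorities, the algorithm repeatedly lists a ready node of highest priority. If priorities never increase along an edge, this is just selection sort.

**Theorem 4.3** (Archer et al., Theorem 4.3). *For every $G$ and $k$, some priority vector in $[0,1]^n$ makes Kahn's algorithm return a topological order $\pi^*$ with $\texttt{SliceGraph}(G,k,\pi^*)=\mathrm{OPT}$. This holds however ties between equal priorities are resolved.*

Lemma 4.1 serves only to evaluate $f$ quickly. With $\texttt{SliceGraph}$ defined by (4), the equality in Theorem 4.3 holds for every set function $f$.

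## 5 Related work

**Acyclic partitioning.** The correspondence between monotone labelings and chains of downward-closed sets is classical (Stanley, 2012, Section 3.5). Albareda-Sambola et al. (2019) and Özkaya and Çatalyürek (2022) number the blocks topologically in their integer programs. For DNN pipelines, Tarnawski et al. (2020) give a dynamic program over downward-closed sets. They also charge tensors in an integer program through the differences $\pm(x_{ub}-x_{vb})$, which is the form to which our proof reduces (3d)–(3e). Moreira et al. (2017) construct valid partitions by cutting an order produced by Kahn's algorithm.

**Contiguous partitioning.** Dynamic programming over a fixed node order goes back to Kernighan (1971). Alpert and Kahng (1995) and Grandjean et al. (2012) treat hypergraphs, and quadratic running times are standard in this literature. Modeling a net by a star or a cycle is also a familiar device in circuit partitioning.

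The closest argument to Lemma 4.1 is that of Ahrens (2020, Section 4.1), which is related to the colored range counting method of Gupta et al. (1995). It compares with ours as follows:

1. Ahrens counts the nets that meet an interval by linking consecutive members. A second reduction counts the nets contained in the interval by their extreme members. Our identity (6) is the difference of these two formulas. We claim only its form as a single cycle count and its use here.
2. Ahrens aims for near-linear time and uses a dominance-counting structure. A plain table suffices for us because (4) is already quadratic.
3. Ahrens's fast bottleneck algorithms need a cost that is monotone under inclusion. Our $f$ is not, since enlarging a block can remove a transfer.

## Conclusion

Both exactness theorems for MTPP follow from writing a partition as a monotone labeling. The thresholds of the labeling are the $y$ variables of the MIP, and its reciprocals are priorities for Kahn's algorithm. Shared tensors need one cut function, which on intervals is an ordinary directed edge cut. Our results concern the analysis only, and we have not measured the practical speed of Algorithm 1.

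## References

Ahrens, W. Contiguous graph partitioning for optimal total or bottleneck communication. arXiv:2007.16192, 2020.

Albareda-Sambola, M., Marín, A., and Rodríguez-Chía, A. M. Reformulated acyclic partitioning for rail-rail containers transshipment. *European Journal of Operational Research*, 2019.

Alpert, C. J. and Kahng, A. B. Multiway partitioning via geometric embeddings, orderings, and dynamic programming. *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems*, 14(11), 1995.

Archer, A., Fahrbach, M., Liu, K., and Prabhu, P. Practical performance guarantees for pipelined DNN inference. In *ICML*, 2024. arXiv:2311.03703.

Grandjean, A., Langguth, J., and Uçar, B. On optimal and balanced sparse matrix partitioning problems. In *IEEE International Conference on Cluster Computing*, 2012.

Gupta, P., Janardan, R., and Smid, M. Further results on generalized intersection searching problems: Counting, reporting, and dynamization. *Journal of Algorithms*, 19(2), 1995.

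Kahn, A. B. Topological sorting of large networks. *Communications of the ACM*, 5(11), 1962.

Kernighan, B. W. Optimal sequential partitions of graphs. *Journal of the ACM*, 18(1):34–40, 1971.

Moreira, O., Popp, M., and Schulz, C. Graph partitioning with acyclicity constraints. arXiv:1704.00705, 2017.

Özkaya, M. Y. and Çatalyürek, Ü. V. A simple and elegant mathematical formulation for the acyclic DAG partitioning problem. arXiv:2207.13638, 2022.

Stanley, R. P. *Enumerative Combinatorics, Volume 1*. Second edition, Cambridge University Press, 2012.

Tarnawski, J., Phanishayee, A., Devanur, N. R., Mahajan, D., and Nina Paravecino, F. Efficient algorithms for device placement of DNN graph operators. In *NeurIPS*, 2020. arXiv:2006.16423.

## A Analysis for Section 3

**Theorem 3.1** (restated). *Program (3) has value $\mathrm{OPT}$, and its optimal solutions encode optimal valid partitions. It has $O(nk)$ variables and $O((n+m)k)$ constraints and non-zeros.*

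*Proof.* The binary solutions of (3f) are exactly

$$
y_{vb}=\mathbf 1[s(v)\le b],\qquad x_{vb}=\mathbf 1[s(v)=b],
$$

for labelings $s:V\to[k]$, and (3c) holds if and only if $s$ is monotone. Fix a monotone $s$.

The right sides of (3d) and (3e) are integers that are at most 1. They equal 1 exactly when $s(u)<b=s(v)$ and when $s(u)=b<s(v)$, respectively. Since $s(u)\le s(v)$, these are all the ways for exactly one of $u,v$ to have label $b$. So for $c\ge0$, constraints (3d)–(3e) are equivalent to

$$
c_{ub}\ge\chi_u\big(s^{-1}(b)\big)\qquad\text{for all }u\in V,\ b\in[k]. \tag{5}
$$

As $w_u\ge0$, equality in (5) minimizes every $\texttt{block}_b$ at once, and by (2) it gives $\texttt{block}_b=f(s^{-1}(b))$. The least objective value for this $s$ is therefore $\mathrm{cost}(s)$. Minimizing over $s$ and applying (1) proves the first two claims.

There are $O(nk)$ variables and $3mk+O(nk)$ constraints. Each constraint has at most three non-zeros, except for the $k$ equations (3b), which have at most $2n+1$ each. ∎

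**Corollary 3.2** (restated). *The three-superblock MIP has value at most $\mathrm{OPT}$, with $O(n)$ variables and $O(n+m)$ constraints and non-zeros.*

*Proof.* Let $s$ attain (1), and let $s^{-1}(j)$ be its block of greatest work. This work is at least that of any node and at least the average over the blocks, so it is at least $L$. The labeling $v\mapsto 2+\operatorname{sgn}(s(v)-j)$ is monotone, takes values in $[3]$, and has middle block $s^{-1}(j)$. With equality in (5), it gives a feasible solution of value $f(s^{-1}(j))\le\mathrm{OPT}$. The size bounds are those of Theorem 3.1 for three blocks, plus one constraint with at most $n$ non-zeros. ∎

## B Analysis for Section 4

### B.1 Interval costs

**Lemma 4.1** (restated). *Algorithm 1 takes $O(n^2)$ time, after which $f(I)$ takes $O(1)$ time for any interval $I$.*

*Proof.* For every interval $I=(\ell,r]$ and node $u$,

$$
\chi_u(I)=\big|\{p\in H_u\cap I:\ \mathrm{next}_u(p)\notin I\}\big|. \tag{6}
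$$

Indeed, $H_u\cap I$ is a run of consecutive nodes on the cycle of $u$. Exactly one arc leaves such a run, unless the run is empty or is the whole cycle, in which case none does.

In Step 2, the two updates for $(u,p)$ together raise the sum of $A$ over $I\times I$ by $w_u$ if $p\in I$ and $\mathrm{next}_u(p)\notin I$. Otherwise they leave it unchanged. By (2) and (6),

$$
f(I)-\texttt{overflow}(I)=\sum_{i,j\in I}A[i,j]=C(r,r)-C(\ell,r)-C(r,\ell)+C(\ell,\ell).
$$

The overflow term needs two prefix sums of $\texttt{size}_{\texttt{param}}$ and one evaluation of $\texttt{peak}$.

Building and scanning the adjacency matrix lists all nets in sorted order in $O(n^2)$ time. Step 2 then makes $2(n+m)$ updates. Step 3 takes $O(n^2)$ time using running sums along the rows and then the columns. ∎

### B.2 Slicing and sorting

**Lemma 4.2** (restated). *In $O(n^2k)$ time, $\texttt{SliceGraph}(G,k,\pi)$ minimizes $\mathrm{cost}(s)$ over the labelings that are nondecreasing along $\pi$.*

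*Proof.* Since $\max$ distributes over $\min$, expanding (4) gives

$$
D(n,k)=\min_{0=r_0<r_1\le\dots\le r_k=n}\ \max_{b\in[k]}f\big((r_{b-1},r_b]\big).
$$

Allowing $r_1=0$ changes nothing, because empty blocks can be moved to the end. The sequences $(r_b)$ then describe exactly the labelings that are nondecreasing along $\pi$. By Lemma 4.1, each of the $nk$ entries of $D$ takes $O(n)$ time. Recording the best $\ell$ for each entry recovers a minimizer. ∎

**Theorem 4.3** (restated). *Some priority vector in $[0,1]^n$ makes Kahn's algorithm, under any tie-breaking, return a topological order $\pi^*$ with $\texttt{SliceGraph}(G,k,\pi^*)=\mathrm{OPT}$.*

*Proof.* Let $s$ attain (1), and give node $v$ priority $1/s(v)$. At any step, walking backward from an unlisted node $v$ through unlisted in-neighbors ends at a ready node $v'$, because $G$ is acyclic. So the algorithm does not stop early, and the node $u$ that it lists next satisfies

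$$
s(u)\le s(v')\le s(v).
$$

Thus $s$ is nondecreasing along the resulting topological order $\pi^*$, and Lemma 4.2 gives $\texttt{SliceGraph}(G,k,\pi^*)\le\mathrm{cost}(s)=\mathrm{OPT}$. Every labeling that is nondecreasing along a topological order is monotone, so Lemma 4.2 and (1) also give the reverse inequality. ∎
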